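\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{\bf Limit Law for the Spectrum of Koopman Operators Learned with Weighted Mat\'ern Kernels on Gradient-Like Systems}
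\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of Lyapunov and Zubov functions from a learned Koopman operator rest on the hypothesis that this operator is stable. This paper finds the large-sample limit of its whole nonzero spectrum. The system is a gradient-like map in dimension $n\geq2$ with finitely many fixed points, whose Jacobians are hyperbolic and invertible. The operator is learned from $m$ independent noise-free snapshots by full-rank regression, with a Mat\'ern kernel of integer Sobolev order $s$, a weight that vanishes to order $p\geq0$ at the fixed points, and a ridge parameter $\beta\to0$.
If $\beta m^{(2s+2p)/n}\to b\in[0,\infty]$, the eigenvalues converge in distribution to those of independent local operators, one for each fixed point, which depend on the dynamics only through the Jacobian. For $b<\infty$, and in particular without regularization, these operators are built on Poisson processes.
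For the unweighted kernel, the spectrum has a deterministic limit \emph{if and only if} $\beta m^{2s/n}\to\infty$. For $b<\infty$ and $s>n/2+1$, a stable system whose Jacobian has a large norm is learned as unstable with a probability that does not vanish. Under the same two conditions, a Euclidean contraction weighted by $\|x\|^p$, $p>0$, is learned as stable with probability tending to one \emph{if and only if} its Jacobian is a multiple of an orthogonal matrix.
\end{abstract}

\section{\textsc{Introduction}}
The Koopman operator turns a nonlinear system into a linear one on a space of functions, and its eigenvalues are used to read off decay rates and stability \cite{mauroy}. From snapshot data it is commonly learned by kernel extended dynamic mode decomposition (kernel EDMD) \cite{williams} or by its regularized version \cite{kostic22}. EDMD is known to converge strongly \cite{korda}, and kernel EDMD has uniform one-step error bounds \cite{koehne}. Neither property controls eigenvalues, because the Koopman operator of a deterministic system is in general not compact.

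This matters as soon as the learned operator $\hat A$ is iterated. Tang \cite{tang24} observed that a weight $w$ with $w\circ f\leq\alpha w$, $\alpha<1$, makes the true operator a contraction on a weighted space of continuous functions. He proposed to learn it, as well as the Zubov-Koopman operator of \cite{meng}, with the kernel $w(x)w(y)k(x,y)$. His error bounds for Lyapunov and Zubov functions assume that the learned operator is contractive too, which he justifies for large regularization. A later error bound, for a related kernel, assumes that its spectral radius is below one \cite[Theorem~2]{tangye}. The question behind both is \emph{whether enough data make the learned operator stable} when the regularization vanishes.

Eigenvalue convergence has been proved for compact self-adjoint operators \cite{kostic23} and for analytic expanding maps \cite{slip}. In other settings the estimator has been changed, by using Taylor projections \cite{analytic}, residuals \cite{boulle}, or a Markov smoothing whose eigenvalues converge outside an explicit disk \cite{tang26}. Spurious eigenvalues of EDMD and kernel EDMD are widely reported \cite{boulle,colbrook}. To our knowledge, their limiting behavior has not been described.

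In this paper we describe it for gradient-like maps with hyperbolic fixed points and invertible Jacobians there. We use independent noise-free samples, Mat\'ern kernels of integer Sobolev order $s$, and no rank constraint. Let $p$ be the order to which $w$ vanishes at the fixed points, let $\beta\to0$ be the ridge parameter, and let $b=\lim\beta m^{(2s+2p)/n}$.
\begin{itemize}[nosep]
\item The characteristic function $\det(I-z\hat A)$ converges in distribution to a product of independent entire functions, one for each fixed point (Theorem~\ref{th:limit}). Thus only boundedly many eigenvalues, in probability, stay away from zero, and their law forgets the nonlinear terms. The kernel space need not be Koopman-invariant.
\item For $p=0$ there is a sharp threshold (Theorem~\ref{th:threshold}). If $b=\infty$, the whole nonzero spectrum converges to explicit values determined by the Jacobian eigenvalues. If $b<\infty$, the limit almost surely contains a spurious eigenvalue.
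\item For $b<\infty$ and $s>n/2+1$, spurious eigenvalues can leave the unit disk (Theorem~\ref{th:unstable}). Without a weight, this has positive limiting probability when the Jacobian has a large norm. With the weight $\|x\|^p$, $p>0$, it has positive limiting probability for every Euclidean contraction whose Jacobian is not a multiple of an orthogonal matrix.
\end{itemize}
The Gaussian kernel used in the experiments of \cite{tang24} is not covered.

Several tools are borrowed. The decay of cardinal functions is proved by Matveev's energy argument, as developed in \cite{hnw}. Conjugation by the exponential of a Lyapunov function follows the escape functions of resonance theory \cite{frs,dang}. The case $b=\infty$ combines Silverman's equivalent kernel \cite{silverman} with the principle that vanishing smoothing selects the Pollicott-Ruelle resonances \cite{dz}. Clusters of samples are handled by flat-limit expansions like those of \cite{bu}.

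\emph{Notations:} Euclidean and induced matrix norms are written $\|\cdot\|$, open balls $B(x,R)$, and spectral radii $r(\cdot)$. Eigenvalues are counted with algebraic multiplicity, and spaces are complexified where needed. $\cH^s$ is the $L^2$ Sobolev space, $|\nabla^ju|$ is the Frobenius norm of the tensor of $j$-th derivatives, and $\Pi_j$ is the space of polynomials of degree at most $j$. A function is polyharmonic if $\Delta^su=0$. A quadratic form and its bilinear form share one symbol. We take $0\in\mathbb N$. The constants $c,C>0$ may change between occurrences and never depend on $m$.

\section{\textsc{Preliminaries}}
We study the system $x[t+1]=f(x[t])$ on a compact set $\Omega\subset\R^n$, $n\geq2$.

\subsection{Dynamics, Weight, and Kernel}
\begin{assumption}\label{as:f}
The map $f:\Omega\to\operatorname{int}\Omega$ is continuous and has a finite set $E$ of fixed points. It is differentiable at each $e\in E$, and the Jacobian $J_e$ has no eigenvalue of modulus $0$ or $1$. Some Lipschitz function $v_0$ satisfies $v_0(f(x))<v_0(x)$ for all $x\notin E$.
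\end{assumption}
The last condition is what we mean by gradient-like. If $f$ is Lipschitz, is $C^1$ near the origin with $r(J_0)<1$, and all orbits tend to the origin, one can take $v_0=\sum_{t\geq0}\|f^t\|$. For a sampled damped mechanical system with several wells, one can take the energy.

\begin{assumption}\label{as:w}
The functions $\eta$ and $w$ are continuous on $\Omega$, and $w>0$ outside $E$. There is $p\geq0$ such that, for each $e\in E$, $\delta^{-p}w(e+\delta x)\to w_e(x)$ locally uniformly as $\delta\downarrow0$, where $w_e(x)>0$ for $x\neq0$.
\end{assumption}
The operator to be learned is $g\mapsto\exp(-\eta)\,g\circ f$. It is the Koopman operator if $\eta=0$ and a Zubov-Koopman operator if $\eta$ is a state cost. The main weights are $w\equiv1$ and, when $E=\{0\}$, $w=\|x\|^p$. Put
$$\psi(x)=\exp(-\eta(x))\frac{w(f(x))}{w(x)},\qquad \psi_e(x)=\exp(-\eta(e))\frac{w_e(J_ex)}{w_e(x)}.$$
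The assumptions imply that $w$ is comparable to $\dist(\cdot,E)^p$ and that $\dist(f(x),E)\leq C\dist(x,E)$. Hence $\psi$ is bounded. The function $\psi_e$ is continuous on $\R^n\setminus\{0\}$ and homogeneous of degree zero.

\begin{assumption}\label{as:k}
For an integer $s>n/2$, $k$ is the reproducing kernel of $\cH^s(\R^n)$ under the norm $\|u\|_k^2=\sum_{j=0}^sc_j\int|\nabla^ju|^2$, where all $c_j>0$ and $c_s=1$.
\end{assumption}
Up to a constant factor, this includes the Mat\'ern kernel of smoothness $s-n/2$ with any length scale.

\subsection{The Learned Operator}
\begin{assumption}\label{as:data}
The points $x_1,\dots,x_m$ are independent with a continuous density $q>0$ on $\Omega$, and the $f(x_i)$ are observed exactly. The ridge parameter $\beta=\beta_m\geq0$ is deterministic and tends to $0$.
\end{assumption}
Assumptions \ref{as:f}--\ref{as:data} are in force throughout, and we write
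$$b_m=\beta_m\,m^{(2s+2p)/n}.$$
Let $k_w(x,y)=w(x)w(y)k(x,y)$. The estimator of \cite{kostic22,tang24}, without a rank constraint, minimizes
$$\frac1m\sum_{i=1}^m\big\|\hat A^*k_w(x_i,\cdot)-\exp(-\eta(x_i))k_w(f(x_i),\cdot)\big\|_{k_w}^2+\beta\|\hat A\|_{\mathrm{HS}}^2$$
over Hilbert-Schmidt operators on the reproducing kernel Hilbert space (RKHS) of $k_w$. With $K_w=[k_w(x_i,x_j)]$,
$$\hat Ag=\sum_{i,j}k_w(x_i,\cdot)\,[(K_w+m\beta I)^{-1}]_{ij}\,\exp(-\eta(x_j))\,g(f(x_j)).$$
For $\beta=0$ this formula defines kernel EDMD.

Let $K=[k(x_i,x_j)]$ and $W=\diag(w(x_i))$. Since $K_w=WKW$, the nonzero eigenvalues of $\hat A$ are those of
\begin{equation}\label{eq:M}
M=[\psi(x_i)\ell_j(f(x_i))]_{i,j},\qquad \ell_j=\sum_ik(x_i,\cdot)[(K+m\beta W^{-2})^{-1}]_{ij}.
\end{equation}
The cardinal function $\ell_j$ minimizes $\|u\|_k^2+(m\beta)^{-1}\sum_iw(x_i)^2(u(x_i)-1_{i=j})^2$. Here and below, a penalty with coefficient $1/0$ means a constraint.

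\subsection{Determinants and Poisson Processes}
\begin{fact}[{\cite[Chapters 3, 5, 9]{simon}}]\label{fact:det}
Let $T$ be a Hilbert-Schmidt operator with eigenvalues $\sigma_j$. Then $\det_2(I-zT)=\prod_j(1-z\sigma_j)\exp(z\sigma_j)$ is entire, has modulus at most $\exp(|z|^2\|T\|_{\mathrm{HS}}^2/2)$, and equals $\exp(-\sum_{t\geq2}z^t\tr T^t/t)$ near $0$. If $T$ is of trace class, then $\tr T=\sum_j\sigma_j$, $\det(I-zT)=\prod_j(1-z\sigma_j)$, and $\det(I-zT)(I-zT)^{-1}$ is entire.
\end{fact}
The next fact is immediate from the multivariate Mecke equation \cite[Theorem~4.4]{last}.
\begin{fact}\label{fact:mecke}
Let $X$ be a homogeneous Poisson process on $\R^n$ and let $N\geq1$. A measurable property has probability zero for $X$ if and only if it has probability zero for $X\cup\{y_1,\dots,y_N\}$ for almost every $(y_1,\dots,y_N)$.
\end{fact}

\section{\textsc{Limit Law of the Learned Spectrum}}
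In this section $b_m\to b\in[0,\infty]$. This can always be arranged along a subsequence.

\subsection{Rescaled and Local Models}
We magnify the state space to the resolution of the estimator. The finite problem and its limits then fit a single notation.

\begin{definition}
In the \emph{rescaled model}, $(\delta,\theta)=(m^{-1/n},b_m)$ if $b<\infty$, and $(\delta,\theta)=(\beta^{1/(2s+2p)},1)$ if $b=\infty$. The sets $\Omega,E$ and the sample points are divided by $\delta$. The functions $f,w,\psi$ are replaced by $\delta^{-1}f(\delta\,\cdot)$, $\delta^{-p}w(\delta\,\cdot)$, $\psi(\delta\,\cdot)$ and keep their names. The measure $\xi$ gives mass $(m\delta^n)^{-1}$ to each sample point.

In the \emph{local model} at $e$, $\delta=0$ and $(\Omega,E,f,w,\psi)=(\R^n,\{0\},J_e,w_e,\psi_e)$. If $b<\infty$, then $\theta=b$ and $\xi$ is the counting measure of a Poisson process $X_e$ of intensity $q(e)$. These processes are independent. If $b=\infty$, then $\theta=1$ and $d\xi=q(e)\,dx$.
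\end{definition}
For large $m$ we have $\delta\leq1$ and $m\delta^n\geq1$, and $\theta$ is bounded. In any model, set $d\mu=w^2d\xi$ and
$$\cD(u)=\int|\nabla^su|^2+\sum_{j<s}c_j\delta^{2(s-j)}\int|\nabla^ju|^2,\qquad \cE(u)=\cD(u)+\theta^{-1}\int u^2\,d\mu .$$
Let $\cB$ and $\cV$ consist of the $u\in\cH^s_{\rm loc}(\R^n)$ with $\cD(u)<\infty$ and with $\cE(u)<\infty$, respectively. Let $G$ be the reproducing kernel of $(\cV,\cE)$. For $g\in\cB$, let $Sg$ minimize
$$\cD(u)+\theta^{-1}\int(u-g)^2\,d\mu .$$
Lemma~\ref{lem:decay} will show that these objects exist. In a local model with $b=0$, $S$ is polyharmonic spline interpolation on the Poisson points.

For $x\in\supp\xi$ define $\ell(\cdot,x)$ as follows. If $b<\infty$, it is $S\phi$, where $\phi$ is a smooth bump equal to $1$ at $x$ and $0$ at the other atoms. If $b=\infty$, it is $w(x)^2G(\cdot,x)$, and we put $\phi=0$. Thus $\ell(\cdot,x)=\phi+u$, where $u\in\cV$ solves
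\begin{equation}\label{eq:EL}
\cE(u,\zeta)=\begin{cases}-\cD(\phi,\zeta),&b<\infty,\\ w(x)^2\zeta(x),&b=\infty,\end{cases}\qquad\text{for all }\zeta\in\cV.
\end{equation}
In both cases, for compactly supported $g$,
\begin{equation}\label{eq:rep}
Sg=\int\ell(\cdot,x)g(x)\,d\xi(x).
\end{equation}
The operator of the model is
\begin{equation}\label{eq:L}
(Lg)(x)=\psi(x)\int\ell(f(x),x')g(x')\,d\xi(x').
\end{equation}
Rescaling turns $\|u\|_k^2$ into $\delta^{n-2s}\cD(u)$, so in the rescaled model $L$ is exactly the matrix $M$ of \eqref{eq:M}. In the local model at $e$ we call it $L_e$.

\subsection{Localization at the Fixed Points}
Random samples have holes and clusters. We only need these to be moderate relative to $\jb{x}:=1+\dist(x,E)$.

\begin{definition}
For $H\geq1$, a model is \emph{$H$-regular} if:
\begin{enumerate}[label=(R\arabic*),nosep]
\item every ball $B(x,H\jb{x}^{1/4})$ contained in $\Omega$ has $\mu$-mass at least $1$;
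\item $\int\jb{x}^{-n-1}d\xi\leq H$;
\item when $b<\infty$, each atom $x$ is at distance at least $H^{-1}\jb{x}^{-2}$ from all other atoms.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The probability that a model is $H$-regular tends to $1$ as $H\to\infty$, uniformly in large $m$.
\end{lemma}
\begin{proof}
The mean of $\xi$ has a bounded density, so (R2) fails with probability at most $C/H$. The expected number of pairs that violate (R3) is at most $C\int H^{-n}\jb{x}^{-2n}dx\leq CH^{-n}$.

For large $H$, each ball in (R1) contains a ball with center $x'\in\mathbb Z^n$ and radius $R=H^{1/2}\jb{x'}^{1/4}$. On at least half of that ball, $\dist(\cdot,E)\geq1$ and hence $w\geq c$. By Chernoff's bound, this part has $\xi$-mass at least $cR^n$, except with probability $\exp(-cR^n)$. Its $\mu$-mass is then at least $1$. Finally, $\sum_{x'}\exp(-cH^{n/2}\jb{x'}^{n/4})\to0$ uniformly in $m$.
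\end{proof}

Write $\cE_Q$ for the energy integrated over a set $Q$. Call $u$ \emph{free} in an open set if it has finite energy there and $\cE(u,\zeta)=0$ for all $\zeta\in\cV$ with compact support in that set.

\begin{lemma}\label{lem:local}
There is a constant $C_1\geq1$ with the following property. Let $h\geq1$ and $R\geq C_1h$, and suppose that every ball of radius $h$ in $B(y,R)$ has $\mu$-mass at least $1$. Then
$$u(y)^2\leq Ch^{2s-n}\,\cE_{B(y,R)}(u).$$
If $u$ is free in $B(y,R)$, the right side can be multiplied by $\exp(-cR/h)$.
\end{lemma}
\begin{proof}
Choose a finite $\Pi_{s-1}$-unisolvent set in the open unit cube. Choose $N$ so large that the balls of radius $1/N$ about its points lie in the cube, and that the selections of one point from each ball are uniformly unisolvent. By the Poincar\'e and Sobolev inequalities, $\|u\|_{\cH^s}^2$ and $\sup u^2$ on the cube are then bounded by a constant times the sum of $\int|\nabla^su|^2$ and the largest selected value of $u^2$.

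Scale this to a cube $Q\subset B(y,R)$ of side $Nh$. Each small ball now has radius $h$, so it contains a point where $u^2\leq\int_Qu^2d\mu\leq C\cE_Q(u)$. Since $h^{n-2s}\leq1$,
\begin{equation}\label{eq:cube}
h^{n-2s}\sup_Qu^2+\sum_{j\leq s}h^{2j-2s}\int_Q|\nabla^ju|^2\leq C\cE_Q(u).
\end{equation}
This proves the first claim.

Let $Q_i$ be the half-open cube with center $y$ and side $(2i+1)Nh$. The shell $Z=Q_{i+1}\setminus Q_i$ is tiled by cubes of side $Nh$. Take a cutoff $0\leq\chi\leq1$, equal to $1$ on $Q_i$ and supported inside $Q_{i+1}$, with $|\nabla^j\chi|\leq Ch^{-j}$. The Leibniz rule and \eqref{eq:cube} give $\cE_Z(\chi u)\leq C\cE_Z(u)$. For the lower-order terms we use here that $\delta^{s-j}h^{j'-j}\leq\max(\delta,h^{-1})^{s-j'}$ for $j'\leq j$. If $u$ is free, testing with $\chi u$ yields
$$\cE_{Q_i}(u)=-\cE_Z(u,\chi u)\leq C\big(\cE_{Q_{i+1}}(u)-\cE_{Q_i}(u)\big).$$
Hence $\cE_{Q_i}(u)\leq\frac{C}{C+1}\cE_{Q_{i+1}}(u)$. Iterate as long as the closed cubes lie in $B(y,R)$, and apply \eqref{eq:cube} to $Q_0$.
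\end{proof}

When $\delta=0$, the Poincar\'e inequality on dyadic balls gives for each $g\in\cB$ a polynomial $g_0\in\Pi_{s-1}$ with
\begin{equation}\label{eq:growth}
\|g-g_0\|_{\cH^s(B(0,R))}\leq CR^C\,\cD(g)^{1/2}\qquad\text{for all }R\geq1.
\end{equation}

\begin{lemma}\label{lem:decay}
In an $H$-regular model, $G$, $S$ and $\ell$ are well defined, and the following hold with constants that depend on $H$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every $u\in\cV$ satisfies $u(y)^2\leq C\jb{y}^C\cE(u)$. The solution of \eqref{eq:EL}, with a suitable bump, satisfies $\cE(u)\leq C\jb{x}^C$.
\item For $x\in\supp\xi$, $y\in f(\Omega)$ and $D=\|x-y\|$,
\begin{equation}\label{eq:decay}
|\ell(y,x)|\leq C(\jb{x}+D)^C\exp\big(-cD(\jb{x}+D)^{-1/4}\big).
\end{equation}
In a local model, $G(y,x)$ obeys the same bound for all $x,y$.
\item In a local model, a function that is free in $\R^n$ vanishes, and \eqref{eq:rep} holds for all $g\in\cB$.
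\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $h=C'\jb{y}^{1/4}$ and $R=C_1h$, with $C'$ so large that $h\geq H(\jb{y}+R)^{1/4}$. If $B(y,R)\subset\Omega$, use (R1) and Lemma~\ref{lem:local}. Otherwise the model is rescaled and $\delta^{-1}\leq C\jb{y}$, so the Sobolev inequality $u(y)^2\leq C\delta^{n-2s}\cD(u)$ suffices.

It follows that $\cV$ is an RKHS. The function $Sg-g$ is the Riesz representer of $-\cD(g,\cdot)$ in $\cV$, so $S$ is well defined. If $b<\infty$, take a bump of radius $H^{-1}\jb{x}^{-2}$. Then \eqref{eq:EL} gives $\cE(u)\leq\cD(\phi)\leq C\jb{x}^C$. If $b=\infty$, then $\cE(u)=w(x)^4G(x,x)\leq C\jb{x}^C$.

(ii) Before rescaling, $f(\Omega)$ has positive distance from the complement of the bounded set $\Omega$. Hence there is a fixed $c'\in(0,1/2]$ with $B(y,c'D)\subset\Omega$. Put $R=c'D$ and $h=H(\jb{x}+2D)^{1/4}$. If $R\geq C_1h$, then $D\geq2$, and $\ell(\cdot,x)=u$ is free in $B(y,R)$. Lemma~\ref{lem:local} gives \eqref{eq:decay}. If $R<C_1h$, the exponential factor is bounded below, and (i) gives \eqref{eq:decay}. The same argument applies to $G(\cdot,x)$, which has energy $G(x,x)$ and is free away from $x$.

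(iii) For the first claim, let $R\to\infty$ in Lemma~\ref{lem:local} with $h=O(R^{1/4})$. For the second, let $\chi_R$ be a standard cutoff equal to $1$ on $B(0,R)$, and put $g_R=(1-\chi_R)g$. Then $Sg_R$ is free in $B(0,R)$. Its energy there is at most $\cD(g_R)$, which grows polynomially by \eqref{eq:growth}. So $Sg_R\to0$ pointwise by Lemma~\ref{lem:local}. Apply \eqref{eq:rep} to $\chi_Rg$ and use \eqref{eq:decay} to pass to the limit.
\end{proof}

Thus smoothing moves information only over short distances, while the dynamics lowers a Lyapunov function. To combine the two effects, split $x=x^-+x^+$ into the stable and unstable parts for $J_e$. Choose a norm $|\cdot|_e$ in which $J_e$ strictly contracts the first part and strictly expands the second, and set
$$v_e(x)=|x^-|_e^{1/2}-|x^+|_e^{1/2}.$$

\begin{proposition}\label{prop:loc}
Each model has a function $v$, equal to $v_e$ in the local model at $e$, with the following property. If the model is $H$-regular, the kernel $\kappa(x,x')=\psi(x)\ell(f(x),x')\exp(v(x')-v(x))$ satisfies
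\begin{equation}\label{eq:loc}
|\kappa(x,x')|\leq C\exp\Big(-c\big(\jb{x}+\jb{x'}+\|f(x)-x'\|\big)^{1/2}\Big)
\end{equation}
for $x,x'\in\supp\xi\setminus E$, with constants that depend on $H$.
\end{proposition}
\begin{proof}
We first construct $v$ with
\begin{equation}\label{eq:v}
|v(x)-v(x')|\leq C\|x-x'\|^{1/2},\qquad v(f(x))\leq v(x)-c\dist(x,E)^{1/2}.
\end{equation}
In a local model, $v_e$ has these properties. For the original system, take $v=C'v_0+\sum_e\chi_e\,v_e(\cdot-e)$, where the $\chi_e$ are smooth cutoffs with disjoint supports, equal to $1$ near $e$. Near $e$, replacing $f$ by its linearization changes the value of $v_e$ by $o(\|x-e\|^{1/2})$. So \eqref{eq:v} holds in a neighborhood of $E$ that does not depend on $C'\geq0$. Elsewhere it holds for large $C'$, by compactness. Replacing $v$ by $\delta^{-1/2}v(\delta\,\cdot)$ preserves the constants in \eqref{eq:v}.

Let $D=\|f(x)-x'\|$ and $T=\jb{x}+D$. Then $\jb{x'}\leq CT$, and \eqref{eq:decay} and \eqref{eq:v} give
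$$|\kappa(x,x')|\leq CT^C\exp\big(-cDT^{-1/4}+CD^{1/2}-c\jb{x}^{1/2}\big).$$
Fix a small $\epsilon>0$. If $D\leq\epsilon T$, the last term makes the exponent at most $-cT^{1/2}$. If $D>\epsilon T$, the exponent is at most $-c\epsilon T^{3/4}+CT^{1/2}\leq C-T^{1/2}$. Both cases imply \eqref{eq:loc}.
\end{proof}

By \eqref{eq:loc} and (R2), $L$ is a Hilbert-Schmidt operator on $\cL=L^2(\exp(-2v)\xi)$, with norm bounded in terms of $H$. The integrals
\begin{equation}\label{eq:trace}
\tau_t=\int\prod_{i\in\mathbb Z/t\mathbb Z}\psi(x_i)\,\ell(f(x_i),x_{i+1})\;d\xi^{\otimes t}
\end{equation}
converge absolutely, because the factors $\exp(\pm v)$ cancel around a cycle. For $t\geq2$ they equal $\tr L^t$. We define the entire function
$$d(z)=\exp(-z\tau_1)\,{\det}_2(I-zL),$$
which equals $\exp(-\sum_{t\geq1}z^t\tau_t/t)$ near $0$. Its zeros are the reciprocals of the nonzero eigenvalues of $L$. In the rescaled model it is $\det(I-z\hat A)$. In the local model at $e$ we call it $d_e$. If $b<\infty$, the entries $\kappa(x,x')$ are summable, so $L_e$ is of trace class and $d_e(z)=\det(I-zL_e)$.

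\subsection{Convergence of the Spectrum}
\begin{theorem}\label{th:limit}
Under Assumptions \ref{as:f}--\ref{as:data}, if $b_m\to b\in[0,\infty]$, then
$$\det(I-z\hat A)\longrightarrow\prod_{e\in E}d_e(z)$$
in distribution, for the topology of locally uniform convergence on $\mathbb C$. Consequently, the nonzero eigenvalues of $\hat A$ converge in distribution, as a point process on $\mathbb C\setminus\{0\}$, to the union of those of the $L_e$. Also $r(\hat A)\to\max_er(L_e)$ in distribution.
\end{theorem}
\begin{proof}
\emph{Step 1: the samples.} Let $\xi_m^e$ be the measure of the rescaled model, translated so that the fixed point $e$ is at the origin. If $b<\infty$, these measures converge jointly in distribution, in the vague topology, to the independent processes $X_e$. This is the Poisson limit of a binomial process. If $b=\infty$, they converge in probability to $q(e)\,dx$, since integrals of test functions have variance $O((m\delta^n)^{-1})$ and $m\delta^n\to\infty$.

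By Lemma~\ref{lem:regular}, the regularity constants of the rescaled models are tight. Every subsequence therefore has a further subsequence along which, by Skorokhod's representation, we may assume that the measures converge and the constants stay bounded, almost surely. Fix such an outcome. We may also assume that the local models are regular and have no atom at $0$.

\emph{Step 2: the cardinal functions.} Let $x_m\in\supp\xi_m^e$ tend to $x$. We claim that $\ell_m(\cdot,x_m)\to\ell(\cdot,x)$ locally uniformly, where the index $m$ refers to the translated rescaled model.

Write $\ell_m(\cdot,x_m)=\phi_m+u_m$ and $\ell(\cdot,x)=\phi+u$, using translates of one small bump if $b<\infty$. As in Lemma~\ref{lem:decay}(i), the $u_m$ have bounded energy and are locally bounded. Any subsequence thus has a further one that converges weakly in $\cH^s_{\rm loc}$ and locally uniformly, to some $u'$. The limit has finite energy by lower semicontinuity. For $b=0$ this uses $\int u_m^2d\mu_m\leq Cb_m\to0$.

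Let $\zeta\in\cV$ have compact support. If $b>0$, we can pass to the limit in \eqref{eq:EL} directly. If $b=0$, then $\zeta$ vanishes on $X_e$. The finitely many atoms of $\xi^e_m$ near $\supp\zeta$ converge to distinct points of $X_e$. Subtracting small multiples of bumps at these atoms gives functions $\zeta_m\to\zeta$ in $\cH^s$ that vanish at every atom. We test with $\zeta_m$ and again pass to the limit. In both cases $u'-u$ is free in $\R^n$. Hence $u'=u$ by Lemma~\ref{lem:decay}(iii), and the claim follows.

\emph{Step 3: the traces.} Fix $t$ and consider \eqref{eq:trace} in the rescaled model. By \eqref{eq:loc} and (R2), tuples with a point at distance more than $R$ from $E$ contribute at most $C\exp(-cR^{1/2})$. The same holds in the local models. If the points of a remaining tuple are near different fixed points, then $\|f(x_i)-x_{i+1}\|\geq c/\delta$ for some $i$. Such tuples contribute $o(1)$ by \eqref{eq:loc}.

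On the tuples near one fixed point $e$, the integrand is bounded. The rescaled $f$ tends to $J_e$ locally uniformly, and the rescaled $\psi$ tends to $\psi_e$ locally uniformly away from $0$. By Step~2, this part of the integral converges to its local counterpart whenever the sphere of radius $R$ has limiting measure zero. Letting $R\to\infty$ shows that $\tr M^t$ tends to the sum of the local $\tau_t$.

\emph{Step 4: the determinants.} By Fact~\ref{fact:det} and Proposition~\ref{prop:loc}, the functions $\det(I-zM)$ are locally uniformly bounded. Their Taylor coefficients are polynomials in the traces, so they converge to those of $\prod_ed_e$. This gives locally uniform convergence. The limit equals $1$ at $z=0$, and the remaining statements follow from Hurwitz's theorem.
\end{proof}

\section{\textsc{Spurious Eigenvalues and Stability}}
We now analyze the local model, and drop the index $e$ in the proofs. A realization of $X$ is always taken to be regular, with $0\notin X$.

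\subsection{Eigenvalues That Are Always Recovered}
At a sink with Jacobian eigenvalues $\lambda_1,\dots,\lambda_n$, the Koopman eigenvalues of interest are the products $\lambda^a=\prod_i\lambda_i^{a_i}$, $a\in\mathbb N^n$. The bound below is analogous to the bound on the essential spectral radius of the true operator in \cite{tang26}.

\begin{proposition}\label{prop:poly}
Let $b\in[0,\infty]$ and $r(J_e)<1$. Suppose that $\psi_e$ is constant, as it is when $p=0$. Then, almost surely, the eigenvalues of $L_e$ include $\psi_e\lambda^a$ for all $|a|\leq s-1$, and all others have modulus at most $\psi_e\|J_e\|^s|\det J_e|^{-1/2}$.
\end{proposition}
\begin{proof}
Here $v\geq c\|x\|^{1/2}$, so functions in $\cB$ define elements of $\cL$ by \eqref{eq:growth}. This map is injective on $\Pi_{s-1}$ by \eqref{eq:cube}. By Lemma~\ref{lem:decay}(iii), $Lg=\psi\,(Sg)\circ J$ for $g\in\cB$. Since $S$ fixes $\Pi_{s-1}$, this space is invariant, with the stated eigenvalues.

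Any further eigenvalue $\sigma\neq0$ is an eigenvalue of the compact operator induced on $\cL/\Pi_{s-1}$. So some bounded functional $\varphi\neq0$ on $\cL$ annihilates $\Pi_{s-1}$ and satisfies $\varphi\circ L=\sigma\varphi$. By \eqref{eq:growth} and the density of test functions, $\varphi$ has a finite nonzero norm with respect to $\cD^{1/2}$. The chain rule and the minimality of $Sg$ give
$$\cD((Sg)\circ J)\leq\|J\|^{2s}|\det J|^{-1}\cD(Sg)\leq\|J\|^{2s}|\det J|^{-1}\cD(g).$$
Taking norms in $\varphi\circ L=\sigma\varphi$ proves the bound.
\end{proof}

\subsection{The Regularization Threshold}
For $b<\infty$ we probe the random spectrum by inserting points into $X$. Put $\gamma=s-n/2$. Let $\Phi$ be the fundamental solution of $(-\Delta)^s$ that is a multiple of $\|x\|^{2\gamma}$ for odd $n$ and of $\|x\|^{2\gamma}\log\|x\|$ for even $n$.

Extend $S$ to $\cL$ by \eqref{eq:rep}, and put $g_y(x')=\psi(x')G(Jx',y)$. By \eqref{eq:decay} and the invertibility of $J$, we have $g_y\in\cL$, and $g\mapsto Sg(x)$ is bounded on $\cL$. For $d(z)\neq0$ define
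$$\Gamma_z(x,y)=\big(S(I-zL)^{-1}g_y\big)(x),\qquad G_z=G+z\Gamma_z .$$
These kernels are continuous in $(x,y)$ and holomorphic in $z$.

A continuous function that is polyharmonic in $x$ and in $y$ is annihilated by the elliptic operator $\Delta_x^s+\Delta_y^s$. It is therefore real analytic, with derivatives locally controlled by its supremum. This applies to $G(x,y)-\Phi(x-y)$ for $x,y\notin X$. It also applies to $\Gamma_z(x,y)$ for $x\notin X$ and $y\notin X\cup JX$, and on the same set to each $z$-derivative of the entire function $d(z)\Gamma_z(x,y)$.

\begin{lemma}\label{lem:insert}
Let $b<\infty$, let $y_1,\dots,y_N$ be distinct points outside $X\cup\{0\}$, and put $B=\diag(b/w(y_i)^2)$. Where $d(z)\neq0$, adding these points to $X$ multiplies $d(z)$ by
\begin{equation}\label{eq:insert}
\frac{\det\big(B+[G_z(y_i,y_j)-z\psi(y_i)G_z(Jy_i,y_j)]_{i,j}\big)}{\det\big(B+[G(y_i,y_j)]_{i,j}\big)} .
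\end{equation}
\end{lemma}
\begin{proof}
The enlarged configuration is regular. Denote its operator by $L'$. The matrix $G_Y=[G(y_i,y_j)]$ is positive definite, because $\cV$ contains small bumps at the $y_i$.

For finitely supported data $g$ on $X$, the old objective at $Sg+u$ equals a constant plus $\cE(u)$. The new smoothing problem is thus a ridge regression for $u\in\cV$ at the points $y_i$. If the data at these points are $Sg(y_i)+((B+G_Y)h)_i$ with $h\in\mathbb C^N$, the smoothed function is $Sg+\sum_jh_jG(\cdot,y_j)$. By continuity this extends to $g\in\cL$.

The map $T$ from $(g,h)$ to the full data is block triangular, with determinant $\det(B+G_Y)$. The component of $(I-zL')T(g,h)$ on $X$ is
$$(I-zL)g-z\sum_jh_jg_{y_j},$$
and its component at $y_i$ is
$$Sg(y_i)-z\psi(y_i)Sg(Jy_i)+\sum_j\big(B_{ij}+G(y_i,y_j)-z\psi(y_i)G(Jy_i,y_j)\big)h_j .$$
The Schur complement of the block $I-zL$ is the matrix in the numerator of \eqref{eq:insert}. Multiplicativity of Fredholm determinants finishes the proof.
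\end{proof}

For $e\in E$, let $\lambda_{e,1},\dots,\lambda_{e,n}$ list the stable eigenvalues of $J_e$ and the reciprocals of its unstable eigenvalues. Let $\pi_e$ be $\exp(-\eta(e))$ divided by the product of the moduli of the unstable eigenvalues.

\begin{theorem}\label{th:threshold}
Let Assumptions \ref{as:f}--\ref{as:data} hold with $p=0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\beta_mm^{2s/n}\to\infty$, then, locally uniformly in probability,
$$\det(I-z\hat A)\longrightarrow\prod_{e\in E}\ \prod_{a\in\mathbb N^n}(1-z\pi_e\lambda_e^a).$$
\item If $\beta_mm^{2s/n}\to b<\infty$ and $\Sigma\subset\mathbb C$ is a fixed countable set, then almost surely each $L_e$ has a nonzero eigenvalue outside $\Sigma$.
\end{enumerate}
Hence the nonzero spectrum of $\hat A$ has a deterministic limit if and only if $\beta_mm^{2s/n}\to\infty$.
\end{theorem}
\begin{proof}
(i) The smoother of the local model is translation invariant, so $q(e)\ell(y,x)=h(y-x)$ for some $h$. This function is integrable by \eqref{eq:decay}. The Fourier transform of \eqref{eq:EL} gives $\int h=1$. The linear map $(x_i)\mapsto(Jx_i-x_{i+1})$ on cyclic $t$-tuples has determinant $\pm\det(I-J^t)$. Therefore
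$$\tau_t=\frac{\exp(-t\eta(e))}{|\det(I-J^t)|}=\sum_{a\in\mathbb N^n}(\pi_e\lambda_e^a)^t .$$
This identifies $d_e$, and Theorem~\ref{th:limit} applies.

(ii) Here $w$ and $\psi$ are positive constants. Let $L^y$ and $d^y$ correspond to $X\cup\{y\}$. The set
$$O=\R^n\setminus(X\cup JX\cup J^{-1}X\cup\{0\})$$
is open and connected. By \eqref{eq:insert}, every $z$-derivative of $d^y$ at any fixed $z$ is real analytic in $y\in O$. In particular, this is true of
\begin{equation}\label{eq:trinsert}
\tr L^y=\tr L+\frac{\psi G(Jy,y)-\Gamma_0(y,y)}{b/w^2+G(y,y)},\qquad \Gamma_0(x,y)=\psi\sum_{x'\in X}\ell(x,x')G(Jx',y).
\end{equation}

We show that this trace is not constant on $O$. Pick $x^*\in X$ and put $y^*=Jx^*$. Almost surely $y^*,Jy^*\notin X$, and $Jy^*\neq y^*$. Thus the three functions
$$G(y,y),\qquad G(Jy,y),\qquad \Gamma_0(y,y)-\psi\,\ell(y,x^*)\Phi(y-y^*)$$
are analytic near $y^*$. If the trace were constant, $\ell(y,x^*)\Phi(y-y^*)$ would be analytic there too. Now $\ell(\cdot,x^*)$ is analytic on the connected set $\R^n\setminus X$, and it is not identically zero. So it has finite vanishing order at $y^*$ along some line. Along that line the product is a nonzero analytic function times an odd power of $|t|$, or times $t^{2\gamma}\log|t|$. Neither is smooth, which is a contradiction.

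For each $\sigma\in\Sigma\setminus\{0\}$, analyticity shows that the vanishing order of $d^y$ at $1/\sigma$ is the same for almost all $y$. Suppose that all nonzero eigenvalues of $L^y$ lay in $\Sigma$ for a set of $y$ of positive measure. After a null set is removed, these operators would have the same nonzero eigenvalues and multiplicities, and hence the same trace. The trace would then be constant on $O$, which we have excluded. Fact~\ref{fact:mecke} now proves (ii).

Finally, if $\beta_mm^{2s/n}$ does not tend to infinity, it has a finite limit along a subsequence. A deterministic limit of the spectrum would be a countable set, which contradicts (ii) and Theorem~\ref{th:limit}.
\end{proof}

Part (i) covers the Zubov-Koopman operator of a multistable system. Suppose that $\eta$ vanishes at one sink and is positive at the other fixed points. Then, above the threshold, exactly one learned eigenvalue tends to $1$. With probability tending to one, the others lie in a fixed disk of radius less than $1$.

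\subsection{Loss of Stability}
Large eigenvalues are produced by small clusters of samples near a fixed point. Let $Y$ be a finite set, with $0\notin Y$ if $p>0$. Denote by $\varrho_\epsilon(z)$ the quotient \eqref{eq:insert} for the points of $\epsilon Y$, with $B$ replaced by $0$.

\begin{lemma}\label{lem:cluster}
Let $b<\infty$ and $\sigma\neq0$. Suppose that almost surely $\varrho_\epsilon$ converges as $\epsilon\to0$, locally uniformly on $\{d\neq0\}$, to $1-z\sigma$ times a holomorphic function. Then every neighborhood of $\sigma$ contains an eigenvalue of $L$ with positive probability.
\end{lemma}
\begin{proof}
We may assume that $d(1/\sigma)\neq0$ almost surely, since otherwise there is nothing to prove. The set $\{d\neq0\}$ is connected and $\varrho_\epsilon(0)=1$. By Hurwitz's theorem, $\varrho_\epsilon$ has a zero as close to $1/\sigma$ as we wish, for some $\epsilon$ depending on $X$.

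If $b>0$, list each point $N'$ times in the expression \eqref{eq:insert}. This gives the same quotient as listing it once with $B/N'$ in place of $B$. So the zero persists for large $N'$. For any $b<\infty$, the quotient is continuous in the listed points, so the zero also persists on an open set of tuples. Almost all of these tuples satisfy the hypotheses of Lemma~\ref{lem:insert}. Some tuple length is used with positive probability, and Fact~\ref{fact:mecke} concludes the proof.
\end{proof}

\begin{theorem}\label{th:unstable}
Let Assumptions \ref{as:f}--\ref{as:data} hold, and let $b<\infty$ and $e\in E$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $s>n/2+1$ and $\psi_e$ is not constant, then $\Prob[r(L_e)>R]>0$ for every $R$.
\item If $s\geq n/2+1$, $p=0$ and $\|J_e\|>1$, then $\Prob\big[r(L_e)>c_*\psi_e\log\|J_e\|\big]>0$, where $c_*>0$ depends only on $n$ and $s$.
\end{enumerate}
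\end{theorem}
\begin{proof}
\emph{(i), Step 1: the limit of a small simplex.} Let $Y=\{y_0,\dots,y_n\}$ consist of affinely independent nonzero points. Let $P$ and $P'$ be the matrices with rows $(1,y_i^\top)$ and $\psi(y_i)(1,(Jy_i)^\top)$, and let $D_\epsilon=\diag(1,\epsilon,\dots,\epsilon)$.

Since $\gamma\geq3/2$, $\cV$ embeds locally in $C^{1,1/4}$. Hence the vector of functionals $u\mapsto D_\epsilon^{-1}P^{-1}(u(\epsilon y_i))_i$ converges in $\cV^*$ to $u\mapsto(u(0),\nabla u(0))$. Apply these functionals to the second variable of $G_z$. This is a column operation, and it leaves $\varrho_\epsilon$ unchanged when performed in both numerator and denominator. The resulting functions $u^\epsilon_0,\dots,u^\epsilon_n$ converge in $C^{1,1/4}$ near $0$, locally uniformly in $z$. Indeed, their $G$ parts converge in $\cV$, and $\Gamma_z$ is smooth near $(0,0)$.

Let $V_\epsilon(z)\to V(z)$ be the matrix whose columns are the values and gradients of these functions at $0$. By Taylor's formula and the homogeneity of $\psi$, the numerator matrix becomes
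$$\big[u_j^\epsilon(\epsilon y_i)-z\psi(y_i)u_j^\epsilon(\epsilon Jy_i)\big]_{i,j}=(P-zP')D_\epsilon V_\epsilon(z)+o(\epsilon).$$
The main term is within $O(\epsilon)$ of a bounded matrix of rank at most one. So the remainder changes its determinant by $o(\epsilon^n)$. The denominator is the numerator at $z=0$, and $V(0)$ is the Gram matrix of linearly independent functionals on $\cV$. Thus
$$\varrho_\epsilon(z)\to\det(I-zP'P^{-1})\,\frac{\det V(z)}{\det V(0)} .$$
By Lemma~\ref{lem:cluster}, it suffices to make $r(P'P^{-1})$ arbitrarily large.

\emph{(i), Step 2: choice of the simplex.} If $h_0,\dots,h_n$ are the barycentric coordinates of $Y$, then
$$\tr P'P^{-1}=\sum_i\psi(y_i)h_i(Jy_i).$$
As $n\geq2$, $\psi$ is nonconstant on some line $\Lambda$ that misses $0$. We have $J\Lambda\not\subset\Lambda$, since $1$ is not an eigenvalue of $J$. Choose an affine function $h$ that vanishes on $\Lambda$ but not on all of $J\Lambda$. The function $g=\psi\cdot(h\circ J)$ is not affine on $\Lambda$, because a bounded quotient of affine functions on a line is constant. So there are $y_1,y_2\in\Lambda$, with midpoint $\bar y$, such that
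$$g(\bar y)\neq\tfrac12(g(y_1)+g(y_2)).$$

Complete them to an affine basis $y_1,\dots,y_n$ of $\{h=0\}$ that avoids $0$. Fix affine functions $\bar h_1,\dots,\bar h_n$ with $\bar h_i(y_j)=1_{i=j}$. For $y_0$ outside this hyperplane, $h_0=h/h(y_0)$ and $h_i=\bar h_i-\bar h_i(y_0)h_0$. As $y_0\to\bar y$,
$$\tr P'P^{-1}=\frac{g(y_0)-\sum_{i\geq1}\bar h_i(y_0)g(y_i)}{h(y_0)}+O(1).$$
The numerator has a nonzero limit and the denominator tends to zero. The matrix has fixed size, so its spectral radius is unbounded. This proves (i).

\emph{(ii), Step 1: the limit of a unisolvent cluster.} Let $Y$ be a finite set on which no nonzero polynomial of degree at most $\gamma$ vanishes. Choose a basis of the signed measures on $Y$ as follows. For each $|a|\leq\gamma$, take a measure whose moment of order $a$ is $1$ and whose other moments of degree at most $\gamma$ vanish. Add a basis of the space $\mathcal N$ of measures on $Y$ that annihilate $\Pi_{\lfloor\gamma\rfloor}$. Move these measures to $\epsilon Y$ and normalize them in three groups:
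\begin{enumerate}[label=(\arabic*),nosep]
\item for $|a|<\gamma$, multiply by $\epsilon^{-|a|}$;
\item for $|a|=\gamma$, which occurs only for even $n$, multiply by $\epsilon^{-\gamma}|\log\epsilon|^{-1/2}$;
\item on $\mathcal N$, multiply by $\epsilon^{-\gamma}$.
\end{enumerate}
Use this basis for the rows and columns of both matrices in $\varrho_\epsilon$. Near $(0,0)$, the kernel of the numerator is $\Phi(x-y)-z\psi\Phi(Jx-y)$ plus a smooth function. Also
$$\Phi(\epsilon x)=\epsilon^{2\gamma}\Phi(x)+c_\Phi\,\epsilon^{2\gamma}\log\epsilon\,\|x\|^{2\gamma},$$
where $c_\Phi\neq0$ exactly when $n$ is even.

By Taylor's formula, the smooth function contributes in the limit only to block $(1,1)$. By the choice of normalization, the terms $\epsilon^{2\gamma}\Phi$ contribute only to block $(3,3)$. The logarithmic terms tend to zero in every block that involves group~1. They vanish identically in blocks $(2,3)$, $(3,2)$ and $(3,3)$, since they are polynomials of total degree $2\gamma$ in $(x,y)$. In block $(2,2)$ they do not depend on $\epsilon$. Hence the numerator matrix has a block diagonal limit, locally uniformly in $z$.

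Each limiting block is invertible at $z=0$. The first is the Gram matrix of the independent functionals $\partial^au(0)/a!$, $|a|<\gamma$, to which group~1 converges in $\cV^*$. For the second, write $\|x\|^{2\gamma}=c\int_{\mathbb S^{n-1}}(x^\top\omega)^{2\gamma}d\omega$. The block is then a nonzero multiple of the Gram matrix of the monomials $\omega^a/a!$, $|a|=\gamma$, on the sphere. For the third, finitely supported measures that annihilate $\Pi_{\lfloor\gamma\rfloor}$ satisfy \cite[Chapter~8]{wendland}
$$(\nu,\nu'):=\iint\Phi(x-y)\,d\nu(x)\,d\nu'(y)=(2\pi)^{-n}\int\hat\nu(\omega)\overline{\hat\nu'(\omega)}\,\|\omega\|^{-2s}d\omega ,$$
and this form is positive definite. So $\varrho_\epsilon$ converges to a holomorphic multiple of the determinant of the form $(\nu,\nu')-z\psi(J_*\nu,\nu')$ on $\mathcal N$. Here $J_*\nu$ is the image measure.

\emph{(ii), Step 2: choice of the cluster.} Let $2l$ be the least even integer greater than $\gamma$. Since $\gamma\geq1$, we have $2l\leq2\gamma$. Take a unit vector $y$ with $\|Jy\|=\|J\|$. Start with the points $jy$, $j=-l,\dots,l$. Complete them to $Y$ by adding points, each of which raises the rank of evaluation on $\Pi_{\lfloor\gamma\rfloor}$.

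Then $\mathcal N$ is supported on the collinear points and has dimension $2l-\lfloor\gamma\rfloor\in\{1,2\}$. It is spanned by the central difference $\nu$ of order $2l$, which is even, and in the second case by one odd measure as well. Even and odd measures are orthogonal for both forms above. So Lemma~\ref{lem:cluster} applies with
\begin{equation}\label{eq:sigma}
\sigma=\psi\frac{(J_*\nu,\nu)}{(\nu,\nu)}=c\,\psi\int\sin^{2l}\!\Big(\frac{\omega^\top Jy}{2}\Big)\sin^{2l}\!\Big(\frac{\omega^\top y}{2}\Big)\|\omega\|^{-2s}\,d\omega ,
\end{equation}
where $c$ depends only on $n$ and $s$.

Consider the sphere $\|\omega\|=t$ with $1/\|J\|\leq t\leq1$. The set $\{\tau\in[-1,1]:|\sin(T\tau)|<c'\}$ has length $O(c')$, uniformly in $T\geq1/2$. So the first sine exceeds a positive constant in modulus on three quarters of this sphere. The second exceeds $ct$ in modulus on three quarters of it. The integrand is nonnegative, and therefore
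$$\sigma\geq c\,\psi\int_{1/\|J\|}^1t^{2l-2\gamma-1}dt\geq c\,\psi\log\|J\| .$$
This proves (ii).
\end{proof}

We translate these results back to $\hat A$. Without a weight, the constant functions account for an eigenvalue $1$, so the issue is whether the spectral radius exceeds it.

\begin{corollary}\label{cor:plain}
Let Assumptions \ref{as:f}--\ref{as:data} hold with $w\equiv1$, $\eta=0$, $E=\{0\}$ and $r(J_0)<1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $b_m\to\infty$, or if $\|J_0\|^{2s}\leq|\det J_0|$, then $r(\hat A)\to1$ in probability.
\item If $b_m$ is bounded, $s\geq n/2+1$ and $\|J_0\|\geq\exp(2/c_*)$, then $\liminf_m\Prob[r(\hat A)>2]>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
It suffices to consider subsequences on which $b_m$ converges. Combine Theorem~\ref{th:limit} with Theorem~\ref{th:threshold}(i) or Proposition~\ref{prop:poly} for (i), and with Theorem~\ref{th:unstable}(ii) for (ii).
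\end{proof}

The next corollary concerns the weights $\|x\|^p$ of \cite{tang24}. Call a matrix \emph{conformal} if it is a nonzero multiple of an orthogonal matrix.

\begin{corollary}\label{cor:weighted}
Let Assumptions \ref{as:f}--\ref{as:data} hold with $w=\|x\|^p$, $p>0$, $\eta=0$ and $s>n/2+1$. Suppose that $\|f(x)\|\leq\alpha\|x\|$ for some $\alpha<1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $J_0$ is conformal, then $r(\hat A)\to\|J_0\|^p<1$ in probability.
\item If $J_0$ is not conformal and $b_m$ is bounded, then $\liminf_m\Prob[r(\hat A)>R]>0$ for every $R$.
\item There is an open set of matrices, containing all conformal matrices of norm less than $1$, such that $\Prob[r(\hat A)<1]\to1$ whenever $J_0$ is in this set and $b_m\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\psi_0(x)=\|J_0x\|^p/\|x\|^p$ is constant exactly when $J_0$ is conformal. In that case $\|J_0\|^s|\det J_0|^{-1/2}=\|J_0\|^\gamma<1$, so Proposition~\ref{prop:poly} gives $r(L_0)=\|J_0\|^p$ for every $b$. Parts (i) and (ii) follow along subsequences from Theorems~\ref{th:limit} and~\ref{th:unstable}(i).

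For (iii), note that $\ell$ does not depend on $J_0$. Near a conformal contraction, \eqref{eq:loc} holds uniformly in $J_0$ with $v=\|x\|^{1/2}$. By dominated convergence, each $\tau_t$ is continuous in $J_0$. As in Step~4 of Theorem~\ref{th:limit}, the deterministic number $r(L_0)$ is then continuous in $J_0$, so it stays below $1$ nearby.
\end{proof}

For a nonconformal Jacobian in the open set of (iii), the weighted estimator is therefore stable with probability tending to one if and only if $\beta_mm^{(2s+2p)/n}\to\infty$.

\begin{example}
Take $n=s=3$, so that $k$ may be the Mat\'ern-$3/2$ kernel, and let $w\equiv1$ and $\eta=\beta=0$. Then $\Phi$ is a multiple of $\|x\|^3$ and $l=1$. By the convexity of $t^{3/2}$, the number in \eqref{eq:sigma} is
$$\sigma=\frac{\|Jy-y\|^3+\|Jy+y\|^3-2\|J\|^3-2}{4}\geq\frac{(1+\|J\|^2)^{3/2}-\|J\|^3-1}{2}.$$
This exceeds $1.09$ when $\|J\|\geq2$. So $\liminf_m\Prob[r(\hat A)>1.09]>0$ for every system in $\R^3$ that satisfies Assumption~\ref{as:f} and has such a Jacobian. This includes invertible stable linear maps of norm at least $2$, sampled on a strictly invariant ellipsoid.
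\end{example}

\begin{example}
The first example of \cite{tang24} is the time-$0.05$ map of
$$\dot x_1=-3x_1+x_2+\tfrac1{2\pi}\sin2\pi x_1,\qquad \dot x_2=x_1-x_2$$
on the disk of radius $2$. With $\lambda=(3-\sqrt5)/2$ we have $x^\top\dot x\leq-\lambda\|x\|^2$. The matrix $J_0$ is symmetric, with eigenvalues $\exp(-0.05\lambda)$ and $\exp(-0.05(3-\lambda))$.

Take a Mat\'ern kernel with integer $s\geq4$, and $\eta=\beta=0$. Since $2s\lambda>3$, Corollary~\ref{cor:plain}(i) gives $r(\hat A)\to1$ for the unweighted kernel. With the weight $w=\|x\|$ the true operator is a strict contraction on the weighted continuous functions. Yet, by Corollary~\ref{cor:weighted}(ii), $r(\hat A)$ exceeds any given bound with a probability that does not tend to zero. In this example the weight causes the instability.
\end{example}

\section{\textsc{Conclusions}}
For gradient-like systems and Mat\'ern kernels of integer Sobolev order, the limiting nonzero spectrum of the learned Koopman operator is decided in shrinking neighborhoods of the fixed points. When $\beta=O(m^{-(2s+2p)/n})$, these neighborhoods hold only a bounded expected number of samples, so more data do not average out their positions. For the unweighted kernel this leaves spurious eigenvalues, and asymptotically larger vanishing regularization removes all of them. A weight that makes the true operator contractive does not by itself make the learned operator stable.

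The instability probabilities have been shown to be positive, but their size has not been estimated. For $p>0$ and $b=\infty$, Theorem~\ref{th:limit} reduces the limiting spectral radius to that of a deterministic operator, whose stability we have not decided for general Jacobians. Noisy data, rank constraints, and kernels outside Assumption~\ref{as:k} also remain open.

\end{document}
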